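\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[utf8]{inputenc}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\scal}[1]{\langle #1\rangle}
\newcommand{\N}{\mathscr{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lag}{\mathcal{L}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{When does dual ascent converge?\\ A step-length threshold in structured low rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal iterates of dual ascent cannot solve a non-convex problem that has a duality gap. We ask whether this is the only obstruction, and find that the answer depends on the step-lengths. For rank penalized approximation from an arbitrary matrix subspace, and all but finitely many values of the penalty, steps $n^{-p}$ with $0<p<1$ give convergence of the whole sequence to the global minimizer if and only if there is no gap. No averaging or augmentation is needed, and the error is $O(\exp(-cn^{1-p}))$. With the classical steps $1/n$ there are open sets of Hankel approximation problems without a gap on which the rank of the iterates oscillates forever.

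The dividing line is the condition $\log(1/\alpha_n)=o(\alpha_0+\dots+\alpha_{n-1})$ on the steps $\alpha_n$. The convergence results are derived from theorems on general non-convex functionals. We also determine the subspaces on which a gap never occurs.
\end{abstract}

\section{Introduction and Motivation}

Let $\N$ be a functional on a finite dimensional Hilbert space, to be minimized over a subspace $\M$, and let $P$ be the orthogonal projection onto $\M^\perp$. The Lagrangian and the dual function are
\[
\Lag(x,\Lambda)=\N(x)+\scal{x,\Lambda},\qquad g(\Lambda)=\min_x\Lag(x,\Lambda),\qquad \Lambda\in\M^\perp .
\]
Dual ascent starts from $\Lambda^0=0$ and iterates
\begin{equation}\label{da}
x^{n+1}\in\argmin_x\Lag(x,\Lambda^n),\qquad \Lambda^{n+1}=\Lambda^n+\alpha_nPx^{n+1}.
\end{equation}
Ties may be broken in any way. We always assume that
\begin{equation}\label{steps}
0<\alpha_n\le 1,\qquad \alpha_n\to0,\qquad t_n:=\sum_{j<n}\alpha_j\to\infty .
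\end{equation}
Our main example is the structured low rank approximation problem
\begin{equation}\label{slra}
\min_{X\in\M}\N_F(X),\qquad \N_F(X)=\sigma_0^2\,\rank(X)+\|X-F\|^2,
\end{equation}
for $M\times N$ matrices with the Frobenius norm. Here $X^{n+1}$ is obtained from $F-\Lambda^n/2$ by deleting the singular values below $\sigma_0$.

Andersson, Carlsson and Olsson \cite[Theorem 6.3]{ACO} showed that a suitable subsequence of the iterates converges. Its limit $(X^\star,\Lambda^\star)$ yields a minimizer of the convex envelope $\N_F^{**}$ over $\M$, provided that $\sigma_0$ is not a singular value of $F-\Lambda^\star/2$. They also report a Hankel problem on which the iterates with $\alpha_n=1/(n+1)$ do not settle, and they leave the cause open \cite[Section 7.1]{ACO}. In their second experiment the steps decay like $n^{-1/2}$, and no such behavior is reported.

One possible cause is a \emph{duality gap}, that is, $\sup g<\min_{\M}\N$. The question of this paper is whether there is any other.
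\begin{quote}
\emph{If there is no duality gap, do the iterates $X^n$ themselves converge to the solution of the non-convex problem?}
\end{quote}
The difficulty is that the optimal multiplier is far from unique. For large Hankel matrices and a solution of low rank, the maximizers of $g$ typically form a convex set of high dimension. The function $g$ is smooth near its relative interior and has kinks along its relative boundary. The multipliers arrive from outside and may converge to that boundary, where the primal update is discontinuous.

\subsection{Contributions and Results}

The answer is governed by the condition
\begin{equation}\label{slow}
\lim_{n\to\infty}\frac{\log(1/\alpha_n)}{t_n}=0 .
\end{equation}
It holds whenever $n\alpha_n\to\infty$. If $n\alpha_n$ is bounded, the quotient has a positive lower limit. Set $K=\min(M,N)$.

\begin{theorem}\label{tA}
Let $\M$ be any subspace of real or complex $M\times N$ matrices and let $F$ be any matrix. For all $\sigma_0>0$, with at most $2K+2$ exceptions, one of the following holds.
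\begin{itemize}
\item[(i)] There is a duality gap, and $\liminf_n\dist(X^n,\M)>0$ for every choice of steps.
\item[(ii)] There is no gap, and \eqref{slra} has a unique solution $X^\star$. For all steps satisfying \eqref{slow} there are $\Lambda^\star$ and $C,c>0$ such that
\[
\|X^{n+1}-X^\star\|+\|\Lambda^n-\Lambda^\star\|\le Ce^{-ct_n},
\]
and $\rank(X^n)=\rank(X^\star)$ for all large $n$.
\end{itemize}
For fixed $\sigma_0$, the same alternative holds for almost every $F$.
\end{theorem}

Nothing is assumed about the limit $\Lambda^\star$. The next theorem shows that \eqref{slow} cannot be dropped.

\begin{theorem}\label{tB}
Let $\sigma_0>0$ and $r\ge1$, and let $\M$ be the space of real $M\times N$ Hankel matrices, where $2r+1\le M\le N$ and $N\ge4$. Suppose that
\begin{equation}\label{fast}
\liminf_{n\to\infty}\frac{\log(1/\alpha_n)}{t_n}>\frac1{4r+2}.
\end{equation}
Then there is an open ball of real matrices $F$, centered at a Hankel matrix, for which \eqref{slra} has no duality gap and a unique solution, of rank $r$, while $\rank(X^n)$ takes each of the values $r$ and $r+1$ infinitely often. The sequence $(X^n)$ diverges.

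If $\alpha_n=1/(n+1)$, then for large $n$ every interval $[n,\,n+n^{1/(2r+1)}]$ contains the index of an iterate of rank $r+1$.
\end{theorem}

Since $r$ is arbitrary, the two theorems give an exact criterion among the step sequences for which the quotient in \eqref{slow} has a limit in $[0,\infty]$. Dual ascent solves almost every problem without a gap, for every $\M$, if and only if this limit is zero. For $\alpha_n=(n+1)^{-p}$ with $0<p\le1$, the only exponent that fails is $p=1$.

Thus there are two sources of oscillation, and one of them is removed by longer steps. We do not know which of them is present in the particular instance shown in \cite{ACO}. Our constants $C,c$ depend on the problem, and we make no claim about sequences for which the quotient in \eqref{slow} has lower limit zero and positive upper limit.

In Section \ref{sconv} we prove convergence for general functionals. For instance, if $\N$ is semi-algebraic, a single multiplier for which the Lagrangian grows quadratically around the solution is enough for convergence with the steps $1/\log(n+3)$ (Corollary \ref{csa}). Section \ref{slr} contains the proof of Theorem \ref{tA}. There we also show that a gap never occurs precisely when $\M$ is closed under $X\mapsto XX^*X$. Theorem \ref{tB} is proved in Section \ref{shank}.

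\subsection{Related work}

Linear convergence of dual ascent under error bounds was established by Luo and Tseng \cite{LT}, for convex problems with a differentiable dual function. For non-differentiable $g$, primal solutions are usually recovered by averaging \cite{LPS,AW,NO}. Averaging does not preserve rank. Last-iterate bounds for the subgradient method, such as \cite{ZG}, control the values $g(\Lambda^n)$, whereas we need the supergradients $Px^{n+1}$ to tend to zero.

The envelope $\N_F^{**}$ was computed in \cite{LO}, and its analogue for a rank constraint is studied in \cite{GRG}. The fixed-point method of \cite{AC} and the augmented scheme of \cite{ACO} converge without passing to subsequences, but they minimize strictly convex modifications of the envelope. Apart from \cite{ACO}, the closest result known to us is due to Grussler and Giselsson \cite{GG}. They prove local convergence of non-convex splitting methods for rank constraints when a dual solution has separated singular values. Their iterates stay in a ball where the separation persists. In our setting it may be lost in the limit, and in the examples of Theorem \ref{tB} it is.

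Several of our tools have earlier sources. Proposition \ref{pver}(a) is a variant of an estimate of Olsson, Carlsson, Andersson and Larsson \cite[Corollary 4.2]{OCAL}. Bounding the total size of the corrections by the distance to an interior solution goes back to the analysis of the perceptron \cite{Nov}. Our multipliers are Fej\'er* monotone in the sense of \cite{BBIRS}, and the fact that such sequences approach their limit along normal directions is known \cite{BKW,AB}. We include the short proof that we need. That steps of order $1/n$ can be slow even for a quadratic function is familiar from stochastic approximation \cite{NJLS}. Here this slowness turns into divergence of the primal sequence.

\section{Preliminaries}

Complex spaces are regarded as real ones, with the real part of the scalar product. The letters $C,c$ denote positive constants that may change from line to line, and $P_V$ is the orthogonal projection onto a subspace $V$.

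We assume throughout that $\N$ is \emph{feasible} in the sense of \cite{ACO}. This means that it is proper, lower semi-continuous and bounded below, and that $\N(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. The minimum in \eqref{da} is then attained, and $g$ is finite and concave, hence continuous.

Note that $\Lag(\cdot,\Gamma)=\N$ on $\M$ for every $\Gamma\in\M^\perp$. Hence there is no gap if some $\Lag(\cdot,\Gamma)$ has a global minimizer in $\M$. Conversely, if there is no gap and $\Gamma$ maximizes $g$, then every minimizer of $\N$ over $\M$ is a global minimizer of $\Lag(\cdot,\Gamma)$.

\begin{definition}
We call $\Lambda^\circ\in\M^\perp$ a strict multiplier if there are $x^\star\in\M$ and $\gamma>0$ such that
\[
\Lag(x,\Lambda^\circ)\ge\N(x^\star)+\gamma\|x-x^\star\|^2\qquad\text{for all }x .
\]
\end{definition}

Suppose that a strict multiplier exists. Then there is no gap, and $x^\star$ is the only minimizer of $\N$ over $\M$. We write
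\[
\delta(\Lambda)=\N(x^\star)-g(\Lambda)\ge0,\qquad \D=\{\Gamma\in\M^\perp:\delta(\Gamma)=0\},\qquad e_n=\|x^{n+1}-x^\star\| .
\]
We have $\|Px^{n+1}\|\le e_n$, and $\scal{x^{n+1},\Gamma-\Lambda^n}=\Lag(x^{n+1},\Gamma)-g(\Lambda^n)$ for $\Gamma\in\M^\perp$. Expanding the square therefore gives
\begin{multline}\label{basic}
\|\Lambda^{n+1}-\Gamma\|^2\le\|\Lambda^n-\Gamma\|^2-2\alpha_n\delta(\Lambda^n)\\
-2\alpha_n\big(\Lag(x^{n+1},\Gamma)-\N(x^\star)\big)+\alpha_n^2e_n^2 .
\end{multline}

\section{Convergence for general functionals}\label{sconv}

In this section we assume that a strict multiplier $\Lambda^\circ$ exists.

\begin{proposition}\label{pfejer}
The multipliers generated by \eqref{da} have the following properties.
\begin{itemize}
\item[(a)] If $\alpha_n\le\gamma$, then $\|\Lambda^{n+1}-\Lambda^\circ\|^2\le\|\Lambda^n-\Lambda^\circ\|^2-\gamma\alpha_ne_n^2$.
\item[(b)] The sequence $(\Lambda^n)$ converges to some $\Lambda^\star\in\D$.
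\item[(c)] For large $n$ we have $\dist(\Lambda^n,\D)\ge\frac12\|\Lambda^n-\Lambda^\star\|$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\Gamma\in\D$ and $0<s\le1$ set $\Gamma_s=(1-s)\Gamma+s\Lambda^\circ$. Since $\Lag$ is affine in the multiplier, $\Lag(x,\Gamma_s)\ge\N(x^\star)+s\gamma\|x-x^\star\|^2$. If $\alpha_n\le s\gamma$, then \eqref{basic} yields
\begin{equation}\label{fej}
\|\Lambda^{n+1}-\Gamma_s\|^2\le\|\Lambda^n-\Gamma_s\|^2-2\alpha_n\delta(\Lambda^n)-s\gamma\alpha_ne_n^2 .
\end{equation}
The case $s=1$ gives (a). It also shows that $(\Lambda^n)$ is bounded and that $\sum\alpha_n\delta(\Lambda^n)<\infty$. As $t_n\to\infty$, there is a cluster point $\Lambda^\star\in\D$.

By \eqref{fej}, each sequence $\|\Lambda^n-\Gamma_s\|$ is eventually non-increasing, and its limit must be $\|\Lambda^\star-\Gamma_s\|$. Taking $\Gamma=\Lambda^\star$ we get $\limsup\|\Lambda^n-\Lambda^\star\|\le2s\|\Lambda^\star-\Lambda^\circ\|$ for every $s$. This proves (b).

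Put $z_n=\Lambda^n-\Lambda^\star$. Suppose that (c) fails along a subsequence. We may assume that $z_n/\|z_n\|$ tends to a unit vector $w$ along it. For fixed $\Gamma,s$ and large $n$ we have $\|\Lambda^n-\Gamma_s\|\ge\|\Lambda^\star-\Gamma_s\|$, that is,
\[
2\scal{z_n,\Gamma_s-\Lambda^\star}\le\|z_n\|^2 .
\]
Divide by $\|z_n\|$, let $n\to\infty$ and then let $s\to0$. We find that $\scal{w,\Gamma-\Lambda^\star}\le0$ for all $\Gamma\in\D$. Hence $\dist(\Lambda^n,\D)\ge\scal{w,z_n}=(1+o(1))\|z_n\|$ along the subsequence, a contradiction.
\end{proof}

We keep the notation $z_n=\Lambda^n-\Lambda^\star$. The obstacle to a rate of convergence is the term $\alpha_n^2e_n^2$ in \eqref{basic}, which need not be compensated when $\Gamma=\Lambda^\star$. We control it by
\[
\Phi_n=\|\Lambda^n-\Lambda^\circ\|^2-\|\Lambda^\star-\Lambda^\circ\|^2 .
\]
By (a) and (b), for large $n$,
\begin{equation}\label{phi}
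0\le\Phi_n\le C\|z_n\|,\qquad \Phi_n-\Phi_{n+1}\ge\gamma\alpha_ne_n^2 .
\end{equation}
We say that $g$ has \emph{growth of order $q$} at $\Lambda^\star$ if $\delta(\Lambda)\ge c\dist(\Lambda,\D)^q$ for all $\Lambda\in\M^\perp$ near $\Lambda^\star$. By (c), this implies that
\begin{equation}\label{growth}
\delta(\Lambda^n)\ge c\|z_n\|^q\qquad\text{for large }n .
\end{equation}

\begin{theorem}\label{texp}
Suppose that $g$ has growth of order $2$ at $\Lambda^\star$, and that for some $\eta,\rho>0$
\begin{equation}\label{loc}
\Lag(x,\Lambda^\star)\ge\N(x^\star)+\eta\|x-x^\star\|^2\qquad\text{whenever }\|x-x^\star\|<\rho .
\end{equation}
Then
\begin{equation}\label{rates}
\|z_n\|+\sum_{j\ge n,\ e_j\ge\rho}\alpha_j\le Ce^{-ct_n}.
\end{equation}
If the steps satisfy \eqref{slow}, then also $\|x^{n+1}-x^\star\|\le Ce^{-ct_n}$.
\end{theorem}

Condition \eqref{loc} is local, so $\Lag(\cdot,\Lambda^\star)$ may have other global minimizers than $x^\star$.

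\begin{proof}
Set
\[
\Psi_n=\|z_n\|^2+\frac{\Phi_n^2}{\gamma^2\rho^2}.
\]
We claim that $\Psi_{n+1}\le\Psi_n-2\alpha_n\delta(\Lambda^n)$ for large $n$. Apply \eqref{basic} with $\Gamma=\Lambda^\star$. If $e_n<\rho$ and $\alpha_n\le2\eta$, its last two terms have a non-positive sum by \eqref{loc}, and the claim follows since $\Phi_{n+1}^2\le\Phi_n^2$. If $e_n\ge\rho$, their sum is at most $\alpha_n^2e_n^2$. In this case the claim follows from \eqref{phi}, which gives
\[
\Phi_n^2-\Phi_{n+1}^2\ge(\Phi_n-\Phi_{n+1})^2\ge\gamma^2\rho^2\alpha_n^2e_n^2 .
\]
By \eqref{phi} and \eqref{growth} we have $\Psi_n\le C\|z_n\|^2\le C\delta(\Lambda^n)$. Thus $\Psi_{n+1}\le(1-2c\alpha_n)\Psi_n$ for large $n$, and so $\Psi_n\le Ce^{-2ct_n}$. For large $n$ the sum in \eqref{rates} is at most $\Phi_n/(\gamma\rho^2)$. This proves \eqref{rates}.

In particular, $e_n\ge\rho$ forces $\alpha_n\le Ce^{-ct_n}$. Under \eqref{slow} this happens for only finitely many $n$. For the other indices, \eqref{loc} and $\Lag(x^{n+1},\Lambda^n)\le\N(x^\star)$ give
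\[
\eta e_n^2\le\Lag(x^{n+1},\Lambda^\star)-\Lag(x^{n+1},\Lambda^n)=-\scal{x^{n+1}-x^\star,z_n}\le e_n\|z_n\| ,
\]
so that $e_n\le\|z_n\|/\eta$.
\end{proof}

For steps that vary slowly we can dispense with \eqref{loc} and allow any order of growth.

\begin{theorem}\label{thol}
Suppose that $g$ has growth of order $q\ge2$ at $\Lambda^\star$, and that $0\le\alpha_n-\alpha_{n+1}=o(\alpha_n^q)$. Then $x^n\to x^\star$ and $\|\Lambda^n-\Lambda^\star\|=o(\alpha_n)$.
\end{theorem}

\begin{proof}
Set $y_n=\|z_n\|/\alpha_n$ and $h_n=y_n^2+\Phi_n/(\gamma\alpha_n)$. For large $n$, \eqref{phi} gives
\[
y_n^2+e_n^2\le h_n\le y_n^2+Cy_n ,
\]
so it suffices to prove that $h_n\to0$. It also gives $\gamma\alpha_n^2e_n^2\le\alpha_n\Phi_n-\alpha_{n+1}\Phi_{n+1}$. Inserting this and \eqref{growth} in \eqref{basic}, with $\Gamma=\Lambda^\star$, we obtain
\[
h_{n+1}\le\frac{\alpha_n^2}{\alpha_{n+1}^2}\big(h_n-c\,\alpha_n^{q-1}y_n^q\big),\qquad \frac{\alpha_n}{\alpha_{n+1}}=1+o(\alpha_n^{q-1}).
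\]
The second relation shows that $\alpha_{n+1}^{1-q}-\alpha_n^{1-q}\to0$, and hence $\sum\alpha_n^{q-1}=\infty$.

Fix $\varepsilon>0$ and let $n$ be large. If $h_n\ge\varepsilon$, then $y_n$ is bounded away from zero, and so is $y_n^q/h_n$. Hence $h_{n+1}\le(1-c_\varepsilon\alpha_n^{q-1})h_n$ with $c_\varepsilon>0$. If $h_n<\varepsilon$, then $h_{n+1}\le2\varepsilon$. It follows that $\limsup h_n\le2\varepsilon$.
\end{proof}

\begin{corollary}\label{csa}
Let $\N$ be feasible and semi-algebraic, and suppose that a strict multiplier exists. Then dual ascent with $\alpha_n=1/\log(n+3)$ converges to the minimizer of $\N$ over $\M$.
\end{corollary}

\begin{proof}
The functions $\delta$ and $\dist(\cdot,\D)$ are continuous and semi-algebraic, and they have the same zeros. For such a pair, the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\dist(\cdot,\D)^q\le C\delta$ on a compact ball around $\Lambda^\star$, for some $q\ge2$. The steps satisfy the hypothesis of Theorem \ref{thol} for every $q$.
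\end{proof}

\section{Structured low rank approximation}\label{slr}

We now take $\N=\N_F$. To a multiplier $\Lambda$ we associate $Y=F-\Lambda/2\in F+\M^\perp$, and we write $Y^n,Y^\circ,Y^\star$ accordingly. Then
\[
\Lag(X,\Lambda)=\N_Y(X)+\|F\|^2-\|Y\|^2 .
\]
The choice $X=Y$ gives $g(\Lambda)\le K\sigma_0^2+\|F\|^2-\|Y\|^2$, so $g$ attains its maximum.

We denote by $[Y]_k$ the sum of the first $k$ terms in a singular value decomposition of $Y$. The least non-zero singular value of $X$ is $\sigma_{\min}(X)$, with $\sigma_{\min}(0)=\infty$. We call $Z$ \emph{normal to} $X$ if $X^*Z=0$ and $ZX^*=0$. These matrices form the normal space at $X$ of the manifold of matrices of the same rank as $X$. By the Eckart--Young theorem (see \cite[Proposition 6.2]{ACO}), $X$ minimizes $\N_Y$ if and only if
\begin{equation}\label{ey}
Y-X\text{ is normal to }X\qquad\text{and}\qquad\sigma_1(Y-X)\le\sigma_0\le\sigma_{\min}(X).
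\end{equation}

\subsection{Regular problems}

\begin{definition}
Problem \eqref{slra} is regular if there are $X^\star\in\M$, a matrix $Z^\circ$ normal to $X^\star$, and $0<\nu<1$ such that
\[
Y^\circ=X^\star+Z^\circ\in F+\M^\perp,\qquad \sigma_1(Z^\circ)\le\nu\sigma_0,\qquad \sigma_{\min}(X^\star)\ge\sigma_0/\nu .
\]
\end{definition}

\begin{proposition}\label{pgen}
For each $F$ there are at most $2K+2$ values of $\sigma_0$ for which \eqref{slra} has no gap and is not regular. For each $\sigma_0$, the matrices $F$ for which this happens form a null set.
\end{proposition}

\begin{proof}
For $0\le r\le K$, let $I_r$ be the set of $\sigma_0$ for which there is no gap and some solution has rank $r$. Suppose that $\sigma'<\sigma_0<\sigma''$ with $\sigma',\sigma''\in I_r$, and let $X',X''$ be corresponding solutions of rank $r$. Both are nearest to $F$ among the matrices of rank $r$ in $\M$. Hence $X'$ is also a solution for $\sigma''$.

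For each of the two parameters, $X'$ therefore minimizes the Lagrangian at a maximizer of $g$. Condition \eqref{ey} for $\sigma''$ gives $\sigma_{\min}(X')\ge\sigma''$. For $\sigma'$ it gives a matrix $Z$ normal to $X'$ with $X'+Z\in F+\M^\perp$ and $\sigma_1(Z)\le\sigma'$. So the problem is regular at $\sigma_0$, and only the least and the greatest element of $I_r$ can be exceptional.

The problems with data $(tF,\sigma_0)$ and $(F,\sigma_0/t)$ are equivalent. Thus the exceptional set of $F$, which is semi-algebraic, meets each ray from the origin in a finite set.
\end{proof}

\begin{proposition}\label{pver}
Suppose that \eqref{slra} is regular. Then
\begin{itemize}
\item[(a)] $\Lambda^\circ=2(F-Y^\circ)$ is a strict multiplier, with $\gamma=1-\nu^2$;
\item[(b)] \eqref{loc} holds at every $\Lambda^\star\in\D$, with $\eta=1-\nu$ and $\rho=\sigma_0/(2\sqrt K)$;
\item[(c)] $g$ has growth of order $2$ at every $\Lambda^\star\in\D$.
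\end{itemize}
\end{proposition}

\begin{proof}
Let $r=\rank(X^\star)$ and $\Delta=X-X^\star$. For every $\Lambda\in\M^\perp$,
\begin{equation}\label{diff}
\Lag(X,\Lambda)-\N_F(X^\star)=\sigma_0^2(\rank(X)-r)+\|\Delta\|^2-2\scal{\Delta,Y-X^\star}.
\end{equation}

(a) Condition \eqref{ey} holds for the pair $X^\star$, $X^\star+Z^\circ/\nu^2$, with $\sigma_0/\nu$ in place of $\sigma_0$. After multiplication by $\nu^2$, the resulting minimality of $X^\star$ reads
\[
\sigma_0^2(\rank(X)-r)+\nu^2\|\Delta\|^2-2\scal{\Delta,Z^\circ}\ge0 .
\]
Comparing with \eqref{diff} gives (a).

(b) By \eqref{ey}, $Z=Y^\star-X^\star$ is normal to $X^\star$ and $\sigma_1(Z)\le\sigma_0$. Let $\|\Delta\|<\rho$. Then $\rank(X)\ge r$. If $\rank(X)>r$, then $2\scal{\Delta,Z}\le2\rho\sqrt K\sigma_0=\sigma_0^2$, so \eqref{diff} is at least $\|\Delta\|^2$. If $\rank(X)=r$, we use that $X^\star$ is a best rank $r$ approximation of $X^\star+Z/\nu$. This gives $2\scal{\Delta,Z}\le\nu\|\Delta\|^2$, so \eqref{diff} is at least $(1-\nu)\|\Delta\|^2$.

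(c) Let $T$ be the tangent space at $X^\star$ of the manifold of rank $r$ matrices. For $\Lambda$ near $\Lambda^\star$ write $\delta=\delta(\Lambda)$ and $Y=X^\star+Z_T+Z$, where $Z_T\in T$ and $Z\perp T$. Both $\delta$ and $Z_T$ are small, and \eqref{diff} is at least $-\delta$ for every $X$. We test this with two choices of $X$.

For $0<\varepsilon\le1$ there is a rank $r$ matrix of the form $X^\star+\varepsilon Z_T+O(\varepsilon^2\|Z_T\|^2)$. It gives $\delta\ge(2\varepsilon-C\varepsilon^2)\|Z_T\|^2$, and fixing a small $\varepsilon$ we get $\|Z_T\|\le C\sqrt\delta$. The choice $X=X^\star+[Z]_1$ gives $\delta\ge\sigma_1(Z)^2-\sigma_0^2$, so $\sigma_1(Z)\le\sigma_0+\sqrt\delta$.

Since $Z_T=P_T(Y-Y^\star)$ lies in $P_T(\M^\perp)$, there is $B\in\M^\perp$ with $P_TB=Z_T$ and $\|B\|\le C\|Z_T\|$. Then $Y'=Y-B$ belongs to $F+\M^\perp$, the matrix $Y'-X^\star$ is normal to $X^\star$, and $\sigma_1(Y'-X^\star)\le\sigma_0+C_1\sqrt\delta$ for some constant $C_1$. Put
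\[
Y''=(1-s)Y'+sY^\circ,\qquad s=\frac{C_1\sqrt\delta}{(1-\nu)\sigma_0}\le1 .
\]
Then $\sigma_1(Y''-X^\star)\le\sigma_0$, so $2(F-Y'')\in\D$ by \eqref{ey}. As $\|Y-Y''\|\le C\sqrt\delta$, this proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tA}]
By Proposition \ref{pgen} we may assume that the problem is regular or has a gap. In the regular case, Proposition \ref{pver} and Theorem \ref{texp} give the estimate in (ii). The ranks agree as soon as $\|X^n-X^\star\|<\sigma_0$, since neither matrix has a singular value in $(0,\sigma_0)$.

For (i), suppose that $PX^{n+1}\to0$ along a subsequence. By \eqref{ey} we have $\|Y^n-X^{n+1}\|\le\sqrt K\sigma_0$. Hence $PY^n=PF-\Lambda^n/2$ is bounded along the subsequence, and so are $\Lambda^n$ and $X^{n+1}$. A cluster point $(X,\Lambda)$ satisfies $X\in\M$ and, by lower semi-continuity, $\Lag(X,\Lambda)\le g(\Lambda)$. So there is no gap.
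\end{proof}

\subsection{Subspaces without a gap}

The next result tells when alternative (i) is absent. Complex subspaces with the property in question are the $J^*$-algebras of Harris \cite{Har}. Their invariance under odd functional calculus, which is the first half of the proof, is classical.

\begin{proposition}\label{ptriple}
Problem \eqref{slra} has no gap for any $F$ if and only if $XX^*X\in\M$ for all $X\in\M$. Otherwise the matrices $F$ with a gap form a non-empty open set.
\end{proposition}

\begin{proof}
Write a non-zero $X\in\M$ as $\sum_{i=1}^ps_iU_i$, where $s_1>\dots>s_p>0$ and the $U_i$ are mutually normal partial isometries.

Suppose that $\M$ is closed under $X\mapsto XX^*X$. By polarization, $ZX^*X+XZ^*X+XX^*Z\in\M$ for $Z\in\M$. Induction gives $\sum_is_i^{2k+1}U_i\in\M$ for all $k\ge0$, and therefore each $U_i$ lies in $\M$. Applying this to $Y=P_\M F\in F+\M^\perp$, we see that $\N_Y$ has a minimizer in $\M$. So there is no gap.

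Conversely, suppose that there is never a gap. We show by induction on $\rank(X)$ that each $U_i$ lies in $\M$, which implies $XX^*X\in\M$. The case $p=1$ is trivial. Otherwise scale $X$ so that $s_p<\sigma_0<s_{p-1}$, and set
\[
X'=\sum_{i<p}s_iU_i,\qquad F=X'+\sigma_0U_p .
\]
Both $X'$ and $F$ minimize $\N_F$, and $X=(1-\theta)X'+\theta F$ with $\theta=s_p/\sigma_0$. For $\Lambda\in\M^\perp$ it follows that
\[
g(\Lambda)\le(1-\theta)\Lag(X',\Lambda)+\theta\Lag(F,\Lambda)=g(0).
\]
Thus $0$ maximizes $g$, and some global minimizer $X''$ of $\N_F$ lies in $\M$. By \eqref{ey}, $X''=X'+\sigma_0U$, where $U$ is a partial isometry normal to $X'$ that either equals $U_p$ or has smaller rank. In the first case $X''-X$ is a non-zero multiple of $U_p$, so $U_p,X'\in\M$ and the induction hypothesis applies to $X'$. In the second case it applies to $X''$ and gives $U_1,\dots,U_{p-1}\in\M$, whence also $U_p\in\M$.

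Finally, $\min_\M\N_F-\|F\|^2$ and $\max g-\|F\|^2$ are finite concave functions of $F$. So the gap depends continuously on $F$.
\end{proof}

\section{Divergence for Hankel matrices}\label{shank}

We now prove Theorem \ref{tB}. In our examples, the steps that produce rank $r$ push $\sigma_{r+1}(Y^n)$ upwards, and the total push still to come at time $n$ is at least about $e^{-t_n/(4r+2)}$. A step that produces rank $r+1$ lowers $\sigma_{r+1}(Y^n)$ by at most $\alpha_n$. Under \eqref{fast} this is too little to prevent a return to the threshold.

\subsection{The data}

Let $\M,r,M,N$ be as in Theorem \ref{tB}, and note that $M-r\ge2$ and $N-r\ge3$. Rows and columns are numbered from $0$. Let $H_j$ have ones in the positions whose indices add up to $j$, and zeros elsewhere. Let $E$ be the matrix unit at $(r,r)$. We set
\[
\lambda=\frac1{2r+1},\qquad\mu=\frac1{r+1},\qquad J=H_{N-1+r},\qquad Z_0=E+J .
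\]
Then $PE=E-\lambda H_{2r}$ has norm $\sqrt{1-\lambda}$, and we put $w=PE/\|PE\|$. Our data are all real matrices $F$ with $\|F-F_L\|<1/L$, where $L$ is large and
\[
F_L=LH_{r-1}+\lambda H_{2r}+J=LH_{r-1}+Z_0-PE .
\]
Unless another limit is indicated, $o(1)$ refers to $L\to\infty$, uniformly in such $F$.

By \emph{the block} we mean the positions with both indices at least $r$. Let $Q$ be the projection onto the matrices supported there. These are the matrices normal to $H_{r-1}$. On $\M^\perp$ we consider the self-adjoint operator $A=P(I-Q)$. Its kernel is $V=\M^\perp\cap\mathsf{Ran}\,Q$, and we set $U=\M^\perp\ominus V$.

\begin{proposition}\label{plin}
The following statements hold.
\begin{itemize}
\item[(a)] $Aw=\lambda w$, and the eigenvalues of $A$ on $U\ominus\mathbb Rw$ lie in $[\mu,1]$.
\item[(b)] $\sigma_1(\beta E+J)$ is strictly increasing in $\beta>0$. Moreover $\tau:=\sigma_1(Z_0)$ lies in $[\sqrt2,1.7]$, and $\sigma_2(Z_0)\le1$.
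\item[(c)] The matrix $S_0=[Z_0]_1$ satisfies $PS_0=bw+v$, where $0<b\le\tau$ and $0\ne v\in V$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The space $\M^\perp$ consists of the matrices with sum zero along each antidiagonal, and $A$ acts on each antidiagonal separately. Consider one with $\ell$ positions, of which $k$ are in the block. Zero-sum vectors supported inside the block have eigenvalue $0$, and those supported outside have eigenvalue $1$. If $0<k<\ell$, one eigenvector remains. It is $P$ applied to the indicator of the $k$ positions, and its eigenvalue is $k/\ell$. Since $\ell\le k+2r$, this is at least $\mu$ when $k\ge2$. The case $1=k<\ell$ occurs only on the antidiagonal through $(r,r)$, and it gives $w$.

(b) If $M<N$, the non-zero rows of $\beta E+J$ are orthogonal, with norms $\sqrt{1+\beta^2},1,\dots,1$. If $M=N$, the block is the direct sum of a permutation matrix and of $\left(\begin{smallmatrix}\beta&1\\1&0\end{smallmatrix}\right)$, placed at the indices $r$ and $N-1$. The latter has singular values $(\sqrt{\beta^2+4}\pm\beta)/2$.

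(c) In both cases $S_0$ is positive at $(r,r)$ and $(r,N-1)$, and it vanishes at $(r+1,N-2)$. Its non-zero entries other than $(r,r)$ lie on antidiagonals contained in the block. Hence $PS_0=bw+v$ with $b>0$ and $v\in V$, and $b\le\|S_0\|=\tau$. Finally $v\neq0$, because $S_0$ is not constant on the antidiagonal through $(r,N-1)$.
\end{proof}

We next construct the matrix that will turn out to solve \eqref{slra}.

\begin{proposition}\label{ppert}
For large $L$ there are a rank $r$ Hankel matrix $X^\star=LH_{r-1}+o(1)$ and a matrix $Z_\star=Z_0+o(1)$, normal to $X^\star$, such that $X^\star+Z_\star\in F+\M^\perp$. The space $V_\star$ of matrices in $\M^\perp$ that are normal to $X^\star$ satisfies $P_{V_\star}=P_V+o(1)$.
\end{proposition}

\begin{proof}
Let $\varphi,\psi$ be real polynomials with $\deg\varphi<r$, $\deg\psi\le r$ and $\psi(0)=1$. The Taylor coefficients of $\varphi/\psi$ obey a linear recursion of order $r$, so they generate a Hankel matrix of rank at most $r$. At $(\varphi,\psi)=(z^{r-1},1)$ this matrix is $H_{r-1}$. The differential there is $(\dot\varphi,\dot\psi)\mapsto\dot\varphi-z^{r-1}\dot\psi$, which is injective. Hence the nearby pairs parametrize a smooth $2r$-dimensional manifold $\mathcal K$ of rank $r$ Hankel matrices. Its tangent space at $H_{r-1}$ is
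\[
\mathrm{span}(H_0,\dots,H_{2r-1})=\M\cap\mathsf{Ker}\,Q .
\]
Let $X^\star/L$ be the point of $\mathcal K$ nearest to $F/L$. The nearest point map is smooth near $H_{r-1}$. Its differential there is the projection onto the tangent space, which annihilates $\lambda H_{2r}+J$. Thus $X^\star=LH_{r-1}+O(1/L)$.

Let $Q_\star=Q+o(1)$ be the projection onto the matrices normal to $X^\star$. The space $\M\cap\mathsf{Ker}\,Q_\star$ contains the tangent space of $\mathcal K$ at $X^\star/L$. Its dimension is at most $2r$ by semi-continuity, so the two spaces coincide. Consequently the operator $B=P_\M Q_\star$ has the same rank as $P_\M Q$. Its range $\M\ominus(\M\cap\mathsf{Ker}\,Q_\star)$ contains $P_\M(F-X^\star)$, by the choice of $X^\star$.

The Moore--Penrose inverse is continuous on operators of fixed rank, so $B^\dagger=(P_\M Q)^\dagger+o(1)$. We may therefore take
\[
Z_\star=Q_\star Z_0+B^\dagger P_\M(F-X^\star-Q_\star Z_0),
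\]
where the second term is $o(1)$. The last statement follows from $P_{V_\star}=Q_\star-B^\dagger B$.
\end{proof}

We use the coordinate $W=Y-LH_{r-1}$ and define
\[
G(W)=P[Y]_r,\qquad s(W)=\sigma_{r+1}(Y),\qquad S(W)=[Y]_{r+1}-[Y]_r .
\]
The map $Y\mapsto Y-[Y]_r$ is positively homogeneous. It is smooth near $H_{r-1}$, where it vanishes and has differential $Q$. As a function of $W$ it therefore tends to $QW$ as $L\to\infty$, in $C^1$ on bounded sets. In particular $G\to P(I-Q)$ in $C^1$, and $\sigma_{r+j}(Y)\to\sigma_j(QW)$ uniformly, on bounded sets. On a fixed neighborhood of $Z_0$ we also have $S(W)\to[QW]_1$ uniformly, and $\nabla s=S/s$.

Put $W_\star=X^\star+Z_\star-LH_{r-1}=Z_0+o(1)$. Let $\Pi=P_U+o(1)$ be the projection of $\M^\perp$ onto $U$ along $V_\star$. On bounded parts of $W_\star+V_\star$ we have $[Y]_r=X^\star$ for large $L$, and hence $G=0$. For bounded $W\in W_\star+\M^\perp$ and $u=\Pi(W-W_\star)$ it follows that
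\begin{equation}\label{lin}
G(W)=G(W)-G(W-u)=Au+o(1)\|u\| .
\end{equation}
None of these objects depends on $\sigma_0$.

\subsection{The iteration}

\begin{proof}[Proof of Theorem \ref{tB}]
By scaling, it is enough to treat one value of $\sigma_0$. Put $a_n=\alpha_n/2$, so that $W^{n+1}=W^n-a_nPX^{n+1}$. All $W^n$ lie in $W_\star+\M^\perp$.

\emph{Step 1: choice of constants.} We choose $\omega,\varepsilon,m,\sigma_0$ in this order, and then take $L$ large.

Let $d=\lambda b/(2\tau)$. Fix $0<\omega\le d/5$ so that $\lambda/2+\omega$ is smaller than the lower limit in \eqref{fast}. Then $\omega\le\lambda/10$, $2\omega\le b$ and $4\omega\le\mu-\lambda$.

Next fix $\varepsilon>0$ so small that, for large $L$, the following bounds hold on the ball $\mathcal B=\{\|W-Z_0\|\le4\varepsilon\}$:
\begin{equation}\label{ball}
\begin{gathered}
\sigma_{r+2}(Y)<5/4<s(W),\qquad \|G(W)\|+\|S(W)\|\le2,\\
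\|\nabla s(W)-S_0/\tau\|\le\omega,\qquad\|\Pi PS(W)-bw\|\le\omega .
\end{gathered}
\end{equation}
We also require that $\tau':=\sigma_1(Z_0-\varepsilon v/\|v\|)<\tau$. This holds for small $\varepsilon$, since the derivative at $\varepsilon=0$ is $-\|v\|/\tau$. Pick $\tau''$ and $\nu$ with $\max(\tau',5/4)<\tau''<\tau$ and $\tau'/\tau''<\nu<1$, and put
\[
W^\circ=W_\star-\varepsilon P_{V_\star}v/\|v\| .
\]
For $\tau''<\sigma_0<\tau$ and large $L$, the matrix $Y^\circ=LH_{r-1}+W^\circ$ shows that the problem is regular with this $\nu$. By Proposition \ref{pver}(a) there is no gap, $X^\star$ is the unique solution, and we may take $\gamma=1-\nu^2$.

Set
\[
\pi_n=\prod_{j<n}(1-\lambda a_j),\qquad\pi_n'=\prod_{j<n}\big(1-(\lambda+2\omega)a_j\big).
\]
As $n\to\infty$ we have $\pi_n\to0$ and $\log(1/\pi_n')/t_n\to\lambda/2+\omega$. By the choice of $\omega$ we can fix $m$ such that $\pi_m<\varepsilon$ and
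\begin{equation}\label{mchoice}
\alpha_n\le\gamma,\qquad\alpha_n<d\,\pi'_{n+1}/2\qquad\text{for all }n\ge m .
\end{equation}
Finally, fix $\sigma_0\in(\tau'',\tau)$ larger than $\sigma_1(Z_0-(1-\lambda)\pi_nE)$ for every $n\le m$. This is possible by Proposition \ref{plin}(b).

\emph{Step 2: the iterates enter $\mathcal B$ and stay there.} We claim that
\begin{equation}\label{init}
W^n=Z_0-\pi_nPE+o(1),\qquad n\le m .
\end{equation}
This is true for $n=0$. If it holds for some $n$, then $QW^n=Z_0-(1-\lambda)\pi_nE+o(1)$, so $s(W^n)<\sigma_0$. Thus $PX^{n+1}=G(W^n)=-\lambda\pi_nPE+o(1)$, which gives the claim for $n+1$.

In particular $\|W^m-W^\circ\|\le2\varepsilon+o(1)$. By Proposition \ref{pfejer}(a) and \eqref{mchoice}, the distance to $W^\circ$ does not increase from then on. Since $\|W^\circ-Z_0\|=\varepsilon+o(1)$, we get $W^n\in\mathcal B$ for all $n\ge m$. For these $n$, \eqref{ey} and \eqref{ball} give
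\begin{equation}\label{dyn}
W^{n+1}=W^n-a_n\big(G(W^n)+\theta_nPS(W^n)\big),
\end{equation}
where $\theta_n=\rank(X^{n+1})-r\in\{0,1\}$. We call $n$ a \emph{jump} if $\theta_n=1$. At a jump $s(W^n)\ge\sigma_0$, and otherwise $s(W^n)\le\sigma_0$.

\emph{Step 3: an invariant cone.} Write $u^n=\Pi(W^n-W_\star)=-\xi_nw+\zeta^n$ with $\zeta^n\perp w$. We show that
\begin{equation}\label{cone}
\|\zeta^n\|\le\xi_n\qquad\text{and}\qquad\xi_n\ge\pi_n'/2,\qquad n\ge m .
\end{equation}
For $n=m$ this follows from \eqref{init}, which gives $\xi_m=\sqrt{1-\lambda}\,\pi_m+o(1)$ and $\zeta^m=o(1)$. Assume \eqref{cone} for some $n$, so that $\|u^n\|\le2\xi_n$. By \eqref{lin}, \eqref{ball} and \eqref{dyn},
\begin{equation}\label{urec}
u^{n+1}=(I-a_nA)u^n-a_n\theta_nbw+a_nR^n,\qquad\|R^n\|\le\omega(2\xi_n+\theta_n).
\end{equation}
Proposition \ref{plin}(a) now yields
\begin{align*}
\xi_{n+1}&\ge\big(1-(\lambda+2\omega)a_n\big)\xi_n+a_n\theta_n(b-\omega),\\
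\|\zeta^{n+1}\|&\le\big(1-(\mu-2\omega)a_n\big)\xi_n+a_n\theta_n\omega .
\end{align*}
Since $\mu-2\omega\ge\lambda+2\omega$ and $b-\omega\ge\omega$, this proves \eqref{cone} for $n+1$.

\emph{Step 4: between jumps.} Suppose that $n\ge m$ is not a jump. Then \eqref{urec} gives
\begin{equation}\label{xi}
\tfrac\lambda2a_n\xi_n\le\xi_n-\xi_{n+1}\le a_n\xi_n .
\end{equation}
By \eqref{lin} we have $\|G(W^n)-Au^n\|\le2\omega\xi_n$ and $\|G(W^n)\|\le3\xi_n$. Moreover
\[
\scal{S_0,Au^n}=\scal{bw+v,Au^n}=-\lambda b\,\xi_n .
\]
For every $W\in\mathcal B$, \eqref{ball} therefore gives $-\scal{\nabla s(W),G(W^n)}\ge(2d-5\omega)\xi_n\ge d\xi_n$. By the mean value theorem,
\begin{equation}\label{drift}
s(W^{n+1})-s(W^n)\ge d\,a_n\xi_n\ge d\,(\xi_n-\xi_{n+1}).
\end{equation}

\emph{Step 5: there is a jump.} Suppose that there is none. By \eqref{xi}, $\xi_n\to0$ and $\sum_{n\ge m}a_n\xi_n\le2\xi_m/\lambda$. In particular $u^n\to0$. The remaining component $(I-\Pi)(W^n-W_\star)$ is $o(1)$ for $n=m$, by \eqref{init}. Since $Au^n\in U$, \eqref{lin} shows that it changes by $o(1)a_n\xi_n$ in step $n$. So it is $o(1)$ uniformly in $n$. Hence $\liminf_ns(W^n)=\tau+o(1)>\sigma_0$, a contradiction.

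\emph{Step 6: there is no last jump.} Let $n$ be a jump. Singular values are $1$-Lipschitz, so \eqref{ball} and \eqref{dyn} give
\begin{equation}\label{after}
s(W^{n+1})\ge\sigma_0-\alpha_n .
\end{equation}
If no jump followed, then $\xi_j\to0$ by \eqref{xi}. Summing \eqref{drift} and using \eqref{cone} and \eqref{mchoice}, we would get
\[
\lim_{j\to\infty}s(W^j)\ge\sigma_0-\alpha_n+d\,\xi_{n+1}>\sigma_0 ,
\]
which is again a contradiction.

Thus there are infinitely many jumps, and at each of them $\|X^{n+1}-X^\star\|\ge\sigma_0$. On the other hand $\sum\alpha_ne_n^2<\infty$ by Proposition \ref{pfejer}(a). So a subsequence of $(X^n)$ converges to $X^\star$, and its terms eventually have rank $r$. This proves the first part of the theorem.

\emph{Step 7: the steps $1/(n+1)$.} Now $t_j\sim\log j$ and $\lambda/2+\omega<2\lambda/3$, so \eqref{cone} gives $\xi_j\ge j^{-2\lambda/3}$ for large $j$. Let $n$ be a large jump, and suppose that none of $n+1,\dots,n+k+1$ is a jump, where $k\le n$. By \eqref{drift} and \eqref{after},
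\[
\frac1{n+1}\ge d\sum_{j=n+1}^{n+k}a_j\xi_j\ge\frac{d\,k\,(2n)^{-2\lambda/3}}{2(2n+1)} .
\]
Hence the next jump comes within $O(n^{2\lambda/3})$ steps. Since $2\lambda/3<\lambda=1/(2r+1)$, the last statement follows.
\end{proof}

In these examples $\sigma_{r+1}(F-\Lambda^\star/2)=\sigma_0$. The hypothesis on the limit in \cite[Theorem 6.3]{ACO} therefore fails on an open set of data, although the optimal multiplier $\Lambda^\circ$ satisfies it. All of these problems are regular, so each of them is solved by the same algorithm with the steps $(n+1)^{-1/2}$, with error $O(e^{-c\sqrt n})$.

\end{document}
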